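# Can the Policy Gradient Make Every State Worse?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nota and Thomas showed that the policy gradient update without the outer discount factor need not be a gradient, and that its limit can be pessimal from the start state. The update is nevertheless a positive combination of the gradients of the state values. Can it converge to a policy that is worst in *every* state? We prove that it can. In a two-step task where one action always pays 1 and the other always pays 0, we give a smooth policy class on which discounted REINFORCE almost surely converges to never choosing the paying action. We then determine exactly which tasks admit such a limit: some policy class produces one if and only if the update is not a positive multiple of the gradient of a function of the policy. Apart from the smallest sizes, almost every task admits one, although the counterexamples of Nota and Thomas do not. We also find the sharp rate of this convergence, $t^{-1/3}$, and show that fully trained tanh networks can come arbitrarily close to the worst policy but cannot converge to it.

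## 1 Introduction

A *policy gradient method* trains a reinforcement learning agent by making actions more likely in proportion to the rewards that follow them. Implementations usually discount those rewards while giving every timestep of the episode equal weight [14]. Nota and Thomas [11] proved two facts about the resulting update. It is not always a gradient, and it can lead to a policy that minimizes both the discounted and the undiscounted return from the start state.

Both of their counterexamples have a benign reading. In the first, the update is a gradient multiplied by a positive scalar, which only changes the step size. In the second, two states share a parameter and prefer different actions, and the limit is optimal for one of them. These examples leave open the possibility that the update always strikes some compromise among the states.

We show that it need not: it can sacrifice all states at once, even when they agree on the best action. Our main theorem shows that the two benign readings hold in exactly the same tasks. In each finite episodic task, either the update ascends a hidden objective, the same for all policy classes, or some class takes it to a policy that is worst in every state.

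## 2 Notation

A Markov decision process (MDP) has a finite set $\mathcal S$ of nonterminal states, a finite set $\mathcal A$ of actions, transitions $P$, rewards $R$, an initial distribution $d_0$, and a discount factor $\gamma\in[0,1)$. Every stationary policy terminates almost surely from every state, and every state is reachable.

We write $\overline\Pi$ for the polytope of policies and $\Pi$ for its interior, where all actions have positive probability. Its dimension is $n=|\mathcal S|(|\mathcal A|-1)$. A *policy class* is a smooth map $\theta\mapsto\pi^\theta$ from a Euclidean space into $\Pi$. Its *score* is $\psi=\nabla_\theta\ln\pi^\theta$.

A policy $\pi$ has transition matrix $P_\pi$ on $\mathcal S$, Bellman operator $T_\pi$, and discounted value functions $V^\pi$ and $Q^\pi$. We exclude MDPs in which all policies have the same $V^\pi$. The row vector of expected visit counts is $\mu^\pi=d_0(I-P_\pi)^{-1}$. We omit the superscript $\pi$ when it is clear.

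Let $V^-(s)=\min_\pi V^\pi(s)$. Optimality theory applied to $-R$ gives a policy that attains all these minima, which we call *uniformly pessimal*. Define
$$A^-(s,a)=R(s,a)+\gamma\sum_{s'}P(s,a,s')V^-(s')-V^-(s)\ \ge 0 .$$
Action $a$ is a *worst action* in $s$ if $A^-(s,a)=0$. With $A^-_\pi(s)=\sum_a\pi(s,a)A^-(s,a)$, the Bellman equation gives
$$V^\pi-V^-=(I-\gamma P_\pi)^{-1}A^-_\pi. \tag{1}$$

## 3 Problem Statement

The update studied in [11] is
$$F_\gamma(\theta)=\mathbb E\Big[\sum_{t}\psi(S_t,A_t)\,Q(S_t,A_t)\Big].$$
*Discounted REINFORCE* uses the one-episode estimate $\hat F$, in which sampled discounted returns replace $Q$. A *trajectory* is a solution of $\dot\theta=F_\gamma(\theta)$. *Exact iterates* satisfy $\theta_{k+1}=\theta_k+\alpha_kF_\gamma(\theta_k)$. Step sizes are always positive with $\sum_k\alpha_k=\infty$.

One object describes the update for all classes at once. For a direction $u$ tangent to $\Pi$, define the one-form
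$$\omega_\pi(u)=\sum_s\mu^\pi(s)\sum_aQ^\pi(s,a)\,u(s,a).$$
The $i$th component of $F_\gamma$ is $\omega(\partial\pi^\theta/\partial\theta_i)$. The coefficients of $\omega$ are rational functions without poles on $\overline\Pi$. Moreover, $\omega$ has no zero in $\Pi$: at a zero, $Q^\pi(s,\cdot)$ would be constant in every state, so $V^\pi$ would solve the Bellman equation of every policy.

**Lemma 3.1 (Nota and Thomas [11]).** *Let $w=\mu(I-\gamma P_\pi)=\gamma d_0+(1-\gamma)\mu$. Then $\omega=\sum_s w(s)\,\mathrm dV(s)$.*

*Proof.* Differentiating the Bellman equation shows that $(I-\gamma P_\pi)\,\mathrm dV(u)$ has entries $\sum_aQ(s,a)u(s,a)$. Multiply by $\mu$. ∎

The weights are positive on $\Pi$, so the values cannot all be falling at the same instant.

Call the update a *rescaled gradient* if $\omega=\lambda\,\mathrm dU$ for smooth functions $U$ and $\lambda>0$ on $\Pi$. Then $F_\gamma=\lambda\nabla_\theta U(\pi^\theta)$ in every class. Both counterexamples in [11] are of this kind. Write $p_i=\pi(s_i,a_1)$. The MDP in their Figure 1 has
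$$\omega=\gamma p_2\,\mathrm dp_1+p_1\,\mathrm dp_2=p_1^{1-\gamma}\,\mathrm d(p_1^\gamma p_2).$$
The MDP in their Figure 3 has $\omega=\mathrm d(2p_1-4p_2)$, and its limiting policy maximizes $V(s_2)$.

Call an MDP *safe* if no trajectory, in any policy class, has $V\to V^-$. We ask:

- Is every MDP safe?
- If not, which ones are?

## 4 $F_\gamma$ Can Converge to the Worst Action in Every State

We settle the first question with the *two-step task*. The agent starts in $s_1$ and acts twice. Action $a_1$ always pays 1, and $a_2$ always pays 0. The second state records the first action: it is $s_2$ after $a_1$, and $s_3$ after $a_2$. Always choosing $a_2$ is the worst policy in every state, for every discount factor.

Let $\delta=1-\gamma$ and $y=p_2-p_3$. The differences $Q(s_i,a_1)-Q(s_i,a_2)$ are $1+\gamma y$, $1$, and $1$. Every state therefore prefers $a_1$ under every policy. In terms of the undiscounted return $J=p_1+p_3+p_1y$,
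$$\omega=(1+\gamma y)\,\mathrm dp_1+p_1\,\mathrm dp_2+(1-p_1)\,\mathrm dp_3=\mathrm dJ-\delta y\,\mathrm dp_1. \tag{2}$$
The last term credits the agent for the area enclosed by a loop in the $(p_1,y)$ plane. A class that circles in this plane can spend that credit on lowering $J$.

Let $m(\theta)$ solve
$$m'=-\frac{\delta r^2}{8},\qquad r=\frac{m(1-m)}2,\qquad m(0)=\frac12 .$$
It decreases from 1 to 0 as $\theta$ runs over $\mathbb R$. With $x=r\cos\theta$ and $y=r\sin\theta$, set
$$p_1=m+x,\qquad p_3=m-x-p_1y+\tfrac{\delta}{2}xy,\qquad p_2=p_3+y. \tag{3}$$

**Theorem 4.1.** *For every $\gamma\in[0,1)$, equation (3) defines a policy class on the two-step task. Its score and all derivatives of its score are bounded, and it tends to the optimal policy as $\theta\to-\infty$. From every initial parameter:*

1. *Exact iterates satisfy $p_1,p_2,p_3\to0$.*
2. *The trajectory satisfies $V(s)=\Theta(t^{-1/3})$ in every state.*
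3. *Discounted REINFORCE satisfies $p_1,p_2,p_3\to0$ almost surely whenever all $\alpha_k\le\alpha^*$, where $\alpha^*>0$ is an absolute constant.*

*Proof.* Since $r\le1/8$, we have $|p_i-m|\le\sqrt2\,r+r^2/4\le 3r/2$. Hence $p_i/m$ and $(1-p_i)/(1-m)$ lie in $[1/4,7/4]$. So (3) is a policy class, with $p_i\to1$ as $\theta\to-\infty$ and $p_i\to0$ as $\theta\to\infty$.

Every derivative of $m$, $x$, or $y$ is $r$ times a polynomial in $m,\cos\theta,\sin\theta,\delta$. The same is then true of $p_i$. Since $p_i,1-p_i\ge r/2$, all derivatives of $\ln\pi^\theta$ are bounded, uniformly in $\gamma$.

By construction $J=2m+\frac\delta2xy$. Using (2) and $xy'-x'y=r^2$,
$$F_\gamma=(2-\delta y)m'+\frac\delta2(xy'-x'y)=\frac{\delta r^2}{8}(2+\delta y)\in\Big[\frac{\delta r^2}5,\frac{\delta r^2}3\Big].$$
Exact iterates therefore increase. A finite limit would be a zero of $F_\gamma$, so $\theta_k\to\infty$, which proves part 1. Along a trajectory, $\frac{d}{dt}m^{-3}=\Theta(\delta^2(1-m)^4)$. Since $V(s)=\Theta(m)$, part 2 follows.

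For part 3, let $C$ denote absolute constants. We have $|\hat F|\le C$. Also $\mathbb E[\hat F^2]\le Cr$, because returns are at most 2 and the mean squared score in $s_i$ is $(p_i')^2/(p_i(1-p_i))\le Cr$. The function $h=m/(1-m)$ satisfies
$$h'=-\frac{\delta m^2}{32},\qquad h''=\frac{\delta^2mr^2}{128},$$
and $\ln h''$ is Lipschitz with an absolute constant. For $\alpha\le1$, Taylor's theorem and $r\le m$ give
$$\mathbb E\big[h(\theta+\alpha\hat F)\big]\le h(\theta)-\Big(\frac{\alpha}{160}-C\alpha^2\Big)\delta^2m^2r^2 .$$
Choose $\alpha^*\le 1$ so that the bracket is at least $\alpha/320$ for $\alpha\le\alpha^*$. Then $h(\theta_k)$ is a nonnegative supermartingale, so $m(\theta_k)$ almost surely has a limit below 1. Summing the inequality shows that $\sum_k\alpha_km(\theta_k)^2r(\theta_k)^2$ is almost surely finite. The limit must therefore be 0. ∎

Gradient flow on the discounted or undiscounted return cannot do this in any class, because its objective starts positive and never falls. Since $\theta$ is a scalar, part 1 also holds with any positive continuous preconditioner, including that of the natural gradient.

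## 5 $F_\gamma$ Is Safe Exactly When It Is a Rescaled Gradient

We turn to the second question. We first state two classical theorems, then three lemmas that adapt them to MDPs, and then the characterization.

**Theorem 5.1 (Chow–Rashevskii).** *Suppose that a vector space of smooth vector fields on a connected manifold, together with its iterated Lie brackets, spans every tangent space. Then any two points are joined by finitely many arcs of integral curves of these fields.*

*Proof.* See [9]. ∎

**Theorem 5.2 (Frobenius; Haefliger).** *Let $\omega$ be a nowhere zero real-analytic one-form on a simply connected manifold, with $\omega\wedge\mathrm d\omega=0$. Then $\ker\omega$ is tangent to a foliation by connected hypersurfaces, called leaves, and no closed curve is everywhere transverse to the leaves.*

*Proof.* See [5] or [2]. ∎

Call a piecewise smooth curve *positive* if $\omega$ is positive on all its one-sided velocities. Corners can be rounded while preserving positivity, since the condition on the velocity is open and convex. A smooth positive curve is a one-parameter class with $F_\gamma>0$.

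Within an open set $O\subseteq\Pi$, write $x\prec y$ if a nonconstant positive curve leads from $x$ to $y$. Write $x\sim y$ if the two points are joined by finitely many integral arcs of smooth vector fields in $\ker\omega$.

**Lemma 5.3.** *If $x\prec y\sim z$ or $x\sim y\prec z$, then $x\prec z$. If $O$ is connected and $\omega\wedge\mathrm d\omega$ has no zero in $O$, then $x\prec z$ for all $x,z\in O$.*

**Lemma 5.4.** *If $\omega\wedge\mathrm d\omega=0$ on $\Pi$, then the update is a rescaled gradient.*

**Lemma 5.5.** *If $\omega=\lambda\,\mathrm dU$ with $\lambda>0$, and $\pi,\pi'\in\Pi$ satisfy $V^\pi\le V^{\pi'}$, then $U(\pi)\le U(\pi')$.*

*Proofs.* See the appendix. ∎

Frobenius's theorem supplies an objective only locally. Lemma 5.4 uses policy improvement to obtain a global one. Lemma 5.5 says that this objective is a nondecreasing function of the state values.

**Theorem 5.6.** *For every MDP, the following are equivalent.*

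- *(a) The update is a rescaled gradient.*
- *(b) No trajectory, in any policy class, reaches a policy that is no better than its starting policy in every state and worse in some state.*
- *(c) The MDP is safe.*
- *(d) $\omega\wedge\mathrm d\omega=0$ on $\Pi$.*

*When they fail, there is a one-parameter class in which all trajectories and all exact iterates converge to a uniformly pessimal policy.*

*Proof.* (a)⇒(b). Along a trajectory, $\dot U=\|F_\gamma\|^2/\lambda$. If the values at time $t$ are at most those at time 0, Lemma 5.5 shows that $U$ has not increased. Then $F_\gamma=0$ on $[0,t]$, and the policy has not changed.

(b)⇒(c). By (1), the set of states with $V^\pi(s)>V^-(s)$ is the same for all $\pi\in\Pi$, and it is nonempty. If $V\to V^-$, the values on this set eventually fall below their initial values, while the others stay constant. This contradicts (b).

(c)⇒(d). Suppose that $\omega\wedge\mathrm d\omega\ne0$ at some $\pi\in\Pi$. On the segment from $\pi$ to a uniformly pessimal policy $\pi^-$, this form has finitely many zeros, since its coefficients are rational. Choose points $x_1,x_2,\ldots\to\pi^-$ on the segment, beyond all zeros other than possibly $\pi^-$.

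By Lemma 5.3, a positive curve joins $x_j$ to $x_{j+1}$ within distance $1/j$ of the segment between them. The lemma also gives a positive loop at $x_1$. Repeat the loop for $\theta<0$, and concatenate the other curves for $\theta\ge0$. Round the corners, and slow the curve so that its speed is at most 1.

The resulting class has a bounded, positive $F_\gamma$, and $\pi^\theta\to\pi^-$ as $\theta\to\infty$. All trajectories and exact iterates tend to $\infty$. This contradicts (c) and proves the final claim.

(d)⇒(a) is Lemma 5.4. ∎

Condition (d) is an identity between rational functions. Evaluating it at one uniformly random policy therefore decides safety with probability one.

## 6 Almost Every MDP Is Unsafe

An MDP is safe if $|\mathcal S|=1$, by Lemma 3.1, or if $n\le2$, because every three-form then vanishes. We now show that these are the only sizes at which safety is typical, and then determine how quickly the values can fall. Fix $\gamma$, $\mathcal S$, and $\mathcal A$. "Almost every" refers to Lebesgue measure on $(d_0,P,R)$, so we may restrict attention to MDPs whose initial, transition, and termination probabilities are all positive.

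**Lemma 6.1.** *Let $|\mathcal S|\ge2$ and $n\ge3$. For each $\pi\in\overline\Pi$, the MDPs for which $\omega\wedge\mathrm d\omega$ vanishes at $\pi$ form a semialgebraic set of codimension at least $\min(2,n-2)$.*

*Proof.* See the appendix. ∎

**Theorem 6.2.** *Let $|\mathcal S|\ge2$. If $n\ge3$, almost every MDP is unsafe. If $n\ge4$, almost every MDP has a one-parameter class with the following properties.*

1. *The score and all its derivatives are bounded.*
2. *The policy tends to the optimal policy as $\theta\to-\infty$, and to the uniformly pessimal policy as $\theta\to\infty$.*
3. *$F_\gamma>0$ everywhere, and every trajectory satisfies $\|V-V^-\|_\infty=\Theta(t^{-1/3})$.*

*Proof.* The first claim follows from Lemma 6.1 and Theorem 5.6.

Let $n\ge4$, and let $\Gamma$ be the union of the closed segments from the uniform policy to the deterministic policies. Since $\Gamma$ has dimension one, Lemma 6.1 shows that the MDPs for which $\omega\wedge\mathrm d\omega$ has a zero on $\Gamma$ have codimension at least one. Discard them. Also discard the null set where $Q^\pi(s,a)=Q^\pi(s,a')$ for some deterministic $\pi$ and $a\ne a'$. Optimal and worst actions are now unique.

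Use the probabilities $x\in\mathbb R^n$ of the non-worst actions as coordinates. Near $x=0$,
$$\omega_x(\xi)=c\cdot\xi+B(x,\xi)+O(\|x\|^2\|\xi\|),$$
where $B$ is bilinear and $c$ has the positive entries $\mu(s)A^-(s,a)$. Because $\omega\wedge\mathrm d\omega\ne0$ at 0, there are $u,v\perp c$ with
$$\beta:=\tfrac12\big(B(u,v)-B(v,u)\big)>0 .$$
Choose a positive vector $e$ with $c\cdot e=1$. Scale $u$ and $v$ down so that $q(\theta)=e+u\cos\theta+v\sin\theta$ is always positive. The mean of $B(q,q')$ is $\beta$, so $g'=\beta-B(q,q')$ has a periodic solution $g$. For large $\theta$, set
$$x(\theta)=\rho q+\rho^2ge,\qquad \rho=\frac{2}{\beta\theta}.$$
Then $c\cdot x=\rho+\rho^2g$ and $\rho'=-\beta\rho^2/2$, so
$$F_\gamma=\rho'+\rho^2g'+\rho^2B(q,q')+O(\rho^3)=\tfrac12\beta\rho^2+O(\rho^3).$$
This spiral is positive for large $\theta$. On it $\dot\theta=\Theta(\theta^{-2})$, and (1) gives $\|V-V^-\|_\infty=\Theta(1/\theta)=\Theta(t^{-1/3})$. The derivatives of $\ln x_i=\ln\rho+\ln(q_i+\rho ge_i)$ are bounded, as are those of the remaining log-probabilities.

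Applying the same construction to $-R$ and reversing $\theta$ gives a positive spiral leaving the optimal policy. The tails of both spirals lie in a thin neighborhood of $\Gamma$ whose intersection with $\Pi$ is connected and contains no zero of $\omega\wedge\mathrm d\omega$. Join them by Lemma 5.3 and round the corners. The joining piece is compact, so the bounds persist. ∎

The exponent in Theorems 4.1 and 6.2 cannot be improved, whatever the number of parameters.

**Theorem 6.3.** *Suppose that each state has a unique worst action. In every policy class with bounded score, every trajectory satisfies $\limsup_{t\to\infty}t^{1/3}\|V-V^-\|_\infty>0$.*

*Proof.* Let $f=V-V^-$. By (1) and the definition of $w$,
$$G:=\sum_sw(s)f(s)=\sum_s\mu(s)A^-_\pi(s)>0. \tag{4}$$
Lemma 3.1 gives $\nabla G=F_\gamma+E$, where $E=\sum_sf(s)\nabla w(s)$.

Let $C$ denote constants that depend on the MDP and the score bound. The gradient of the worst action's probability is minus the sum of the other gradients. Hence $\sum_a\|\nabla\pi(s,a)\|\le CA^-_\pi(s)$. Since $\mathrm dw=(1-\gamma)\mu\,(\mathrm dP_\pi)(I-P_\pi)^{-1}$, it follows that $\|\nabla w(s)\|\le CG$. Thus
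$$\dot G=\|F_\gamma\|^2+E\cdot F_\gamma\ge-\tfrac14\|E\|^2\ge-C\|f\|_\infty^2G^2 .$$
So $\frac d{dt}(1/G)\le C\|f\|_\infty^2$, while $G\le C\|f\|_\infty$. If $\|f\|_\infty\le\varepsilon t^{-1/3}$ for all large $t$, then
$$\frac{t^{1/3}}{C\varepsilon}\le\frac1G\le O(1)+3C\varepsilon^2t^{1/3},$$
which is impossible for small $\varepsilon$. ∎

## 7 Tanh Networks Can Approach the Worst Policy but Cannot Converge to It

The classes above were built for the purpose. We now consider ordinary softmax networks with every weight trained. They can follow any finite part of a spiral, but not all of it.

**Theorem 7.1.** *Consider the two-step task, or almost any MDP with $|\mathcal S|\ge2$ and $n\ge4$. For every $\varepsilon>0$, there are a fully connected tanh network with one-hot inputs and a nonempty open set of initial weights with the following property. The initial policy is within $\varepsilon$ of optimal in every state, and the trajectory reaches a policy with $\|V-V^-\|_\infty<\varepsilon$.*

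*Proof.* Theorem 4.1 or 6.2 gives a smooth positive curve $\sigma_\tau$, $\tau\in[0,1]$, whose endpoints meet these requirements with $\varepsilon/2$. Number the states $s=1,2,\ldots$. Networks with one hidden layer,
$$N(z)=W_4\tanh(\tilde W_3z+b_3)+b_4,\qquad z\in\mathbb R,$$
are $C^1$-dense on compact intervals [6]. Choose $N$ so that $N(3s+\tau)$ is $C^1$-close to $\ln\sigma_\tau(s,\cdot)$ for each $s$. These logits define a positive curve near $\sigma$. The trajectory in this one-parameter class goes from $\tau=0$ to $\tau=1$ in finite time.

Now prepend two hidden layers of width one. On the one-hot input $e_s$, the logits are
$$W_4\tanh\Big(W_3\tanh\big(W_2\tanh(W_1e_s+b_1)+b_2\big)+b_3\Big)+b_4 .$$
Change variables by
$$(W_1,b_1,W_2)=\eta(\tilde W_1,\tilde b_1,\tilde W_2),\qquad b_2=\eta^2\tau,\qquad W_3=\eta^{-2}\tilde W_3 .$$
The logits extend smoothly to $\eta=0$, where they equal $N\big(\tilde W_2(\tilde W_1e_s+\tilde b_1)+\tau\big)$.

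Writing a weight as $\kappa$ times a new variable gives that variable the learning rate $\kappa^{-2}$. So $\tau$ has rate $\eta^{-4}$, and all other rates are $O(\eta^{-2})$. In the time variable $t/\eta^4$, the dynamics extend smoothly to $\eta=0$, where only $\tau$ moves.

Start from $\tilde W_1e_s=3s$, $\tilde b_1=0$, $\tilde W_2=1$, and $\tau=0$. At $\eta=0$ we recover the one-parameter trajectory. Continuous dependence on $\eta$ and on the initial weights completes the proof. ∎

The last hidden layer may be as wide as we like, so the failure occurs even in networks that can represent every policy in $\Pi$.

**Theorem 7.2.** *Consider any MDP and a softmax policy with logits $\xi\cdot\phi(s,a;\vartheta)$, where $\theta=(\xi,\vartheta)$ and $\phi$ is bounded. Let $p(t)$ be the largest probability of a non-worst action in any state. Every trajectory defined for all $t\ge0$ satisfies*
$$\limsup_{t\to\infty}p(t)\ge|\mathcal A|^{-1/(1-\gamma)}.$$
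*In particular, $V$ does not converge to $V^-$.*

*Proof.* The logits differ from $\ln\pi$ by a function of the state alone, so
$$\frac12\frac d{dt}\|\xi\|^2=\sum_s\mu(s)\sum_a\pi(s,a)\ln\pi(s,a)\,\big(Q(s,a)-V(s)\big).$$
With $f$ and $G$ as in (4), substitute
$$Q(s,a)-V(s)=A^-(s,a)+\gamma\sum_{s'}P(s,a,s')f(s')-f(s).$$
The first term contributes at most $G\ln p$, and the second contributes at most zero. The third contributes at most $\ln|\mathcal A|\sum_s\mu(s)f(s)$, by the bound on entropy. Since $w\ge(1-\gamma)\mu$,
$$\frac12\frac d{dt}\|\xi\|^2\le G\Big(\ln p+\frac{\ln|\mathcal A|}{1-\gamma}\Big).$$
If the claim fails, the bracket eventually stays below a negative constant. Then $\xi$ is bounded, so the policy remains in a compact subset of $\Pi$, where $G$ is bounded away from zero. This forces $\|\xi\|^2\to-\infty$, a contradiction. The last statement follows from (1). ∎

## 8 Literature Review

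### 8.1 Policy gradients

Thomas [14] drew attention to the omitted discount factor, and the work of Nota and Thomas [11] is the closest to ours. Their pessimal example concerns exact updates and the return from the start state. Theorem 4.1 covers every state, every $\gamma<1$, and sampled updates. We know of no earlier example with a uniformly pessimal limit of $F_\gamma$, and no earlier characterization of the MDPs that admit one.

For tabular policies with sufficient state coverage, the update reaches the optimum [8, 16]. Any result like ours must therefore involve the policy class. For general classes, Wang et al. [16] prove approximate stationarity under boundedness and smoothness assumptions. The classes of Theorem 6.2 meet those assumptions, so that guarantee is compatible with the worst possible limit.

Nota [10] restores convergence by increasing $\gamma$ during training. Equation (4) is the decomposition of the undiscounted return used there, applied to the reward $A^-$. Schwab [13] uses one-forms to decide when a different, length-normalized update is exactly a gradient. Chung et al. [4] show that sampled natural gradients with a poor baseline can commit to the worse of two arms with positive probability. That failure comes from noise, whereas ours is present in the expected update.

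### 8.2 Borrowed ideas

The use of a spiral comes from the divergence example of Tsitsiklis and Van Roy [15] for temporal-difference learning. Ollivier [12] showed that this algorithm is a gradient method on reversible chains. Brandfonbrener and Bruna [1] extended the spiral to a large family of irreversible chains. They also bounded homogeneous networks by differentiating the parameter norm, a device we reuse in Theorem 7.2.

The connection between integrating factors and accessibility is due to Carathéodory [3]. The link between positive cycles and local nonintegrability is also known in utility theory [7]. What we add for MDPs is the global objective, its monotonicity in the state values, the equivalence with safety, the genericity of failure, and its sharp rate.

## 9 Conclusions

The update without the outer discount avoids uniformly pessimal limits in all policy classes exactly when it is a rescaled gradient (Section 5). Beyond the smallest sizes, almost no MDP has this property (Section 6). It can fail even when all states prefer the same action (Section 4). A linear output layer over bounded features prevents convergence to the worst policy, but not an arbitrarily close approach (Section 7).

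Our classes and initial weights are chosen adversarially. We have not determined whether networks lose value in this way under common random initializations.

## Appendix

### Proof of Lemma 5.3

The set $\{y:x\prec y\}$ is nonempty because $\omega\neq0$. It is open, because adding $tv$ to a positive curve $c(t)$ preserves positivity for small $v$.

Suppose that $x\prec y\sim z$ with $y\neq z$. Choose a smooth field $Z$ with $\omega(Z)=1$. Starting from $z$, retrace the arcs backward for the same durations, with each field $X$ replaced by $X+\varepsilon Z$. This gives a point $y_\varepsilon\prec z$, and $y_\varepsilon\to y$ as $\varepsilon\downarrow0$. By openness, $x\prec y_\varepsilon$ for small $\varepsilon$, so $x\prec z$. The other case is symmetric.

Where $\omega\wedge\mathrm d\omega\ne0$, there are fields $X,Y$ in $\ker\omega$ with $\omega([X,Y])=-\mathrm d\omega(X,Y)\ne0$. Since $\ker\omega$ has codimension one, Theorem 5.1 gives $y\sim z$ for all $y,z\in O$. Choosing any $y$ with $x\prec y$ yields $x\prec z$. ∎

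### Proof of Lemma 5.4

We use the following fact here and in the next proof.

(∗) *The policies in $\Pi$ with a given value function $v$ form a convex set, along which $\omega$ vanishes.*

Indeed, the equation $T_\pi v=v$ is affine in $\pi$, and Lemma 3.1 applies.

*Step 1: the space of leaves.* Take $O=\Pi$. By Theorem 5.2, the classes of $\sim$ are the leaves of a foliation, and $x\prec x$ never holds. By Lemma 5.3, $\prec$ is a strict partial order on leaves.

In a foliation chart, $\omega$ is a positive multiple of the differential of a height coordinate. Slices at different heights are related by $\prec$, so they belong to different leaves. Each leaf is therefore a closed, embedded hypersurface. The height coordinates make the space of leaves $\mathcal L$ a connected, second countable, smooth one-dimensional manifold, possibly not Hausdorff.

Since $\Pi$ is open and convex, the Jordan–Brouwer theorem shows that each leaf $L$ divides it into two components. Call them $L^+$ and $L^-$, where positive curves cross $L$ into $L^+$. Both are unions of leaves. Their closures in $\Pi$ are the connected sets $\overline{L^\pm}=L\cup L^\pm$.

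*Step 2: for any leaves $L$ and $M$, the sets $\overline{L^+}$ and $\overline{M^+}$ intersect.* Let $\Pi_\varepsilon$ be the set of policies whose probabilities are all at least $\varepsilon$. Take $\varepsilon$ small enough that it meets both leaves. It is the policy set of an MDP with randomized actions. Its optimal policies share one value function, so by (∗) they lie in one leaf $N$.

Let $\pi$ maximize $\sum_sV(s)$ on the compact set $\overline{L^+}\cap\Pi_\varepsilon$. Suppose that $\pi$ is not optimal in $\Pi_\varepsilon$. By the Bellman optimality equation, there is a direction $u$, feasible in $\Pi_\varepsilon$ and supported on one state $s$, with $\sum_aQ(s,a)u(s,a)>0$. A short move along $u$ increases $\sum_sV(s)$. It also stays in $\overline{L^+}$, because $\omega(u)>0$. This is a contradiction.

Hence $N\subseteq\overline{L^+}$, and likewise $N\subseteq\overline{M^+}$. Replacing $R$ by $-R$ shows that $\overline{L^-}$ and $\overline{M^-}$ also intersect.

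*Step 3: $\mathcal L$ is Hausdorff.* Let $L\ne M$. Suppose that $M\subseteq L^-$ and $L\subseteq M^-$. The connected set $\overline{L^+}$ then misses $M$ and meets $M^-$, so it lies in $M^-$. This contradicts Step 2. The case $M\subseteq L^+$, $L\subseteq M^+$ is excluded in the same way. After renaming, $M\subseteq L^+$ and $L\subseteq M^-$.

If $L$ and $M$ have no disjoint neighborhoods, some sequence of leaves $N_k$ converges to both. Eventually $N_k\subseteq L^+\cap M^-$. In a chart at $L$ these leaves approach from above, so $N_j\prec N_k$ for fixed large $k$ and all sufficiently large $j$. In a chart at $M$ they approach from below, so $N_k\prec N_j$. This contradicts the strictness of the order.

*Step 4: the objective.* Now $\mathcal L$ is diffeomorphic to a line or a circle. Removing a point disconnects it, so it is a line. The quotient map $U:\Pi\to\mathcal L\cong\mathbb R$ is a smooth submersion with $\ker\mathrm dU=\ker\omega$. Hence $\omega=\lambda\,\mathrm dU$ for a smooth, nowhere zero $\lambda$. Replace $U$ by $-U$ if necessary. ∎

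### Proof of Lemma 5.5

By (∗), policies with equal value functions have equal $U$. We connect $\pi$ to $\pi'$ through policies with nondecreasing values.

For $\tau\in[0,1]$, let $v_\tau$ be the fixed point of
$$v\mapsto\operatorname{median}\big(T_\pi v,\ (1-\tau)V^\pi+\tau V^{\pi'},\ T_{\pi'}v\big),$$
with the median taken in each state. This map is a monotone $\gamma$-contraction in the maximum norm, and it is continuous and nondecreasing in $\tau$. So $v_\tau$ is continuous and nondecreasing. Substitution shows that $v_0=V^\pi$ and $v_1=V^{\pi'}$.

The median of three numbers lies between any two of them. Thus
$$v_\tau(s)=(1-\ell)\,(T_\pi v_\tau)(s)+\ell\,(T_{\pi'}v_\tau)(s)$$
for some $\ell=\ell_\tau(s)\in[0,1]$, and we take the smallest such $\ell$. The policy $\sigma_\tau$ that mixes $\pi$ and $\pi'$ with these weights has value function $v_\tau$.

The map $\tau\mapsto\sigma_\tau$ is semialgebraic and takes values in a compact subset of $\Pi$. It is therefore continuously differentiable except at finitely many points, where it has one-sided limits. Between these points, Lemma 3.1 gives
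$$\lambda\,\frac{d}{d\tau}U(\sigma_\tau)=\sum_sw(s)\,\frac{d}{d\tau}v_\tau(s)\ge0 .$$
At each exceptional point, $\sigma_\tau$ and its one-sided limits all have value function $v_\tau$, so $U$ does not jump. Hence $U(\pi)=U(\sigma_0)\le U(\sigma_1)=U(\pi')$. ∎

### Proof of Lemma 6.1

The set is semialgebraic because $\omega$ is rational in the policy and the MDP. Choose a basis $u_1,\ldots,u_n$ of tangent directions, with $u_i$ supported on a single state $s_i$. Put $\omega_i=\omega(u_i)$ and $b_i=\sum_au_i(s_i,a)P(s_i,a,\cdot)$, a row vector indexed by $\mathcal S$. Then
$$\mathrm dw(u_i)=(1-\gamma)\mu(s_i)\,b_i(I-P_\pi)^{-1},\qquad \mathrm dV(u_j)=\frac{\omega_j}{\mu(s_j)}(I-\gamma P_\pi)^{-1}e_{s_j}.$$
Since $\mathrm d\omega=\sum_s\mathrm dw(s)\wedge\mathrm dV(s)$, we obtain
$$\mathrm d\omega(u_i,u_j)=k_i(s_j)\,\omega_j-k_j(s_i)\,\omega_i,$$
where
$$k_i(s)=(1-\gamma)\frac{\mu(s_i)}{\mu(s)}\Big[b_i(I-P_\pi)^{-1}(I-\gamma P_\pi)^{-1}\Big](s).$$

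For fixed $\pi$, the quantities $d_0$, $P_\pi$, $V^\pi$, $(\omega_i)$, and $(k_i)$ form a rational coordinate system on the MDPs under consideration. To see this, note that $d_0$ and $P_\pi$ determine $\mu>0$, after which $k_i$ is an invertible linear function of $b_i$. The pair $(P_\pi,(b_i))$ is an invertible linear function of $P$. Finally, given $d_0$ and $P$, the linear maps $R\mapsto Q^\pi\mapsto(V^\pi,(\omega_i))$ are invertible.

Suppose first that $\omega_j\omega_l\ne0$ for some $j,l$ with $s_j\ne s_l$. For each $i\notin\{j,l\}$,
$$(\omega\wedge\mathrm d\omega)(u_i,u_j,u_l)=\omega_j\omega_l\big(k_i(s_j)-k_i(s_l)\big)+\text{terms involving only }\omega_i,\omega_j,\omega_l,k_j,k_l .$$
The vanishing of these expressions determines the $n-2$ coordinates $k_i(s_j)$ from the others. This part of the set has codimension at least $n-2$.

Otherwise, all nonzero $\omega_i$ belong to one state. Then at least $(|\mathcal S|-1)(|\mathcal A|-1)\ge2$ coordinates vanish, so this part has codimension at least 2. ∎
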